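\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[small]{titlesec}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\poinc}{C_{\mathrm P}}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hK}{\widehat K}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf Near-optimal screening from gradients --\\ when the cost is independent of the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poincar\'e inequalities turn a sample of gradients into upper bounds on total Sobol indices, and thus give a cheap way to discard inputs of a numerical model. They do not guarantee that the retained inputs are well chosen. We determine exactly when a nearly best choice can be made at a cost independent of the dimension.

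The benchmark is the best set of $k$ inputs among $d$. A procedure may keep $ak$ inputs and lose $b$ times as much variance, plus an arbitrarily small fraction of the sum of the Poincar\'e bounds. We prove that a number of gradient evaluations independent of both $d$ and $k$ is sufficient if and only if $1/a+1/b\le1$ and the Poincar\'e constants of the input laws, truncated to their far tails, tend to zero. The model is only assumed to be $C^1$ with a square integrable gradient.

The tail condition holds for Gaussian laws and for the usual laws truncated to a compact interval. It fails for the untruncated exponential and Gumbel laws. The sufficiency is proved by an explicit algorithm, and the necessity holds against all adaptive randomized procedures with exact evaluations.
\end{abstract}

\noindent{\small\textbf{Keywords:} Screening, Sobol indices, Derivative-based global sensitivity measures, Poincar\'e inequality, Truncated distribution, Submodularity, Query complexity.}

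\tableofcontents

\section{Introduction}

\subsection{Motivation}
Let $f(X_1,\dots,X_d)$ be the output of an expensive code with independent inputs $X_i\sim\mu_i$. Screening consists in choosing a small set of inputs which accounts for most of the output variance $D$. Write $f=\sum_{S\subseteq\{1,\dots,d\}}f_S$ for the Sobol--Hoeffding decomposition, and $D_S=\var f_S$. The variance lost by keeping only the inputs in $K$ is
$$L(K)=\E\big(f(X)-\E[f(X)\mid X_K]\big)^2=\sum_{S\not\subseteq K}D_S .$$
This is the unnormalized total Sobol index of the discarded group. The smallest loss achievable with $k$ inputs is $L_k^*=\min_{|K|\le k}L(K)$.

An adjoint code returns $\nabla f$ for the price of a few evaluations of $f$. One sample of gradients therefore gives estimates of all the derivative-based global sensitivity measures $\nu_i=\E(\partial_if(X))^2$. These control the total indices of single inputs \cite{SK,LIPG}:
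\begin{equation}\label{eq:dgsm}
\sum_{S\ni i}D_S\le\poinc(\mu_i)\,\nu_i ,
\end{equation}
where $\poinc$ is the Poincar\'e constant. With low-cost screening as their goal, Roustant, Barthe and Iooss \cite{RBI} computed these constants for the truncated laws met in applications. Later work brought weighted inequalities \cite{HJR}, lower bounds and chaos expansions \cite{RGI,Luthen,RLHS}, exact integral formulas \cite{Lamboni} and sequential designs \cite{LHL}.

However, no improvement of \eqref{eq:dgsm} can guarantee a good selection. Take standard Gaussian inputs, $a\ge1$, and
$$f(x)=\frac{x_1+\dots+x_k}{\sqrt k}+\sqrt{\frac2k}\;x_{k+1}x_{k+2}\cdots x_{k+\lfloor ak\rfloor}.$$
Then \eqref{eq:dgsm} is an equality for every $i$. Its two sides equal $1/k$ for $i\le k$ and $2/k$ for $i>k$, and their sum over $i$ is at most $1+2a$. Keeping the $\lfloor ak\rfloor$ inputs with the largest indices gives a loss of $1$, while $L_k^*\le2/k$. So one has to compare groups of inputs, and there are exponentially many of them. The question is whether this can still be done at low cost, with a number of adjoint runs which does not grow with the size of the problem.

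\subsection{Aim and plan}
We answer this question by a necessary and sufficient condition. Fix a finite family $\mathcal M$ of laws, each having a finite Poincar\'e constant and a positive continuous density on an open interval. Every $\mu_i$ is an affine image of a member of $\mathcal M$. A \emph{model} is a $C^1$ function $f$ such that $f$ and $\nabla f$ are square integrable. Errors are measured against the sum of the bounds \eqref{eq:dgsm},
$$\En(f)=\sum_{i=1}^d\poinc(\mu_i)\,\nu_i .$$
A \emph{run} at a point $x$ returns $f(x)$ and $\nabla f(x)$ exactly.

\begin{defi}
A procedure knows $k$ and the input laws. It makes $n$ runs, which may be chosen sequentially and at random, and returns a set $\hK$. For real numbers $a,b\ge1$ and $\eps>0$, it is \emph{$(a,b,\eps)$-accurate} if, for every model $f$,
$$|\hK|\le ak\qquad\text{and}\qquad\E L(\hK)\le b\,L_k^*+\eps\,\En(f).$$
We write $n_{a,b}(\eps,d)$ for the least $n$ such that an accurate procedure exists for every $k$ and every choice of $d$ input laws.
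\end{defi}

For a law $\mu$ on $(\alpha,\beta)$, let $\mu_{|I}$ be its truncation to the interval $I$, and set
$$C_\infty(\mu)=\max\Big(\lim_{t\downarrow\alpha}\poinc(\mu_{|(\alpha,t)}),\ \lim_{t\uparrow\beta}\poinc(\mu_{|(t,\beta)})\Big).$$

\begin{thm}\label{thm:main}
We have $\sup_dn_{a,b}(\eps,d)<\infty$ for every $\eps>0$ if and only if
$$\frac1a+\frac1b\le1\qquad\text{and}\qquad C_\infty(\mu)=0\ \text{ for all }\mu\in\mathcal M .$$
\end{thm}

The second condition means that the Poincar\'e operator of each law has discrete spectrum. Under it, the factors $a$ and $b$ disappear if the budget is only imposed on average: a number of runs independent of $d$ and $k$ gives
$$\E|\hK|\le k\qquad\text{and}\qquad \E L(\hK)\le L_k^*+\eps\,\En(f).$$
For densities which are continuous and positive on a compact interval, this takes $O(\eps^{-3})$ runs when the derivatives have bounded kurtosis. Without a moment assumption, the cost in Theorem~\ref{thm:main} is $\exp(\eps^{-1+o(1)})$ for these laws, from above and from below. Gradients are essential, since values of $f$ alone require a number of runs linear in $k$.

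The closest result that we know comes from property testing. Blais, Canonne, Eden, Levi and Ron \cite{BCELR} used the submodularity of the influence of a group of variables, with a relaxation of type $(a,b)=(2,2)$, to test whether a Boolean function is close to a function of $k$ variables. They make $\mathrm{poly}(k,1/\eps)$ queries. Approximate minimization of a general submodular function takes a number of evaluations nearly linear in the number of variables \cite{ALS}. The curve $1/a+1/b=1$ is a known rounding guarantee for graph cuts \cite{HKPS}. Thus the relaxation and the rounding used below are not new. What is new, to our knowledge, is that the relaxation can be solved with a bounded number of runs, that this is governed by $C_\infty$, and that no procedure of bounded cost can cross the curve.

Section~\ref{sec:back} collects the tools. Section~\ref{sec:upper} gives the algorithm and proves the sufficiency in Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves the necessity and the other lower bounds. Section~\ref{sec:appl} treats the usual distributions. Two technical lemmas are proved in the Appendix.

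\section{Background}\label{sec:back}

\subsection{Definitions}
Let $\mu$ have density $\rho$ and distribution function $F$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The space $H^1(\mu)$ consists of the locally absolutely continuous $g$ with $g,g'\in L^2(\mu)$, and $\poinc(\mu)$ is the least $C$ such that $\var_\mu g\le C\|g'\|^2$ on this space.

The screening problem is invariant under affine changes of each input. From now on we assume that $\mu_i\in\mathcal M$ and that \emph{all laws in $\mathcal M$ are scaled so that $\poinc=1$}. Then $\En=\En(f)=\sum_i\nu_i$, and summing \eqref{eq:dgsm} gives
\begin{equation}\label{eq:meandim}
\sum_S|S|\,D_S\le\En .
\end{equation}
For independent $X,Y\sim\mu$ and $g\in H^1(\mu)$, Hoeffding's covariance identity reads
\begin{equation}\label{eq:hoeff}
\var_\mu g=\E\big[\kappa_\mu(X,Y)g'(X)g'(Y)\big],\qquad
\kappa_\mu(x,y)=\frac{F(x\wedge y)-F(x)F(y)}{\rho(x)\rho(y)} .
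\end{equation}
See \cite{Lamboni} for its use in sensitivity analysis. We call $\mu$ \emph{regular} if its interval is bounded and $\rho$ extends to a positive continuous function on the closure. In that case $\kappa_\mu$ is bounded.

\subsection{Poincar\'e constants of the tails}
We use two facts from \cite[Sections 2.3 and 3.1]{RBI}. The map $I\mapsto\poinc(\mu_{|I})$ is non-decreasing for inclusion, so $C_\infty(\mu)$ is well defined. Comparison with the uniform law gives
\begin{equation}\label{eq:perturb}
\poinc(\mu_{|I})\le\frac{\sup_I\rho}{\inf_I\rho}\cdot\frac{|I|^2}{\pi^2}.
\end{equation}

\begin{lem}\label{lem:tail}
Let $\mu\in\mathcal M$.
\begin{itemize}
\item[(i)] Assume $C_\infty(\mu)=0$ and let $\delta>0$. Cut the support into $m$ intervals of mass $1/m$, called cells, and let $\Pi$ be the conditional expectation given the cell. For all large $m$ and a suitable bounded function $\kappa$, every $g\in H^1(\mu)$ satisfies
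$$\|g-\Pi g\|^2\le\delta\|g'\|^2,\qquad\big|\E[\kappa(X,Y)g'(X)g'(Y)]-\var_\mu g\big|\le\delta\|g'\|^2 .$$
If $\mu$ is regular, one can take $m=O(\delta^{-1/2})$ and $\kappa=\kappa_\mu$.
\item[(ii)] Assume $C_\infty(\mu)>0$ and let $\eta>0$. There are $C^1$ functions $\varphi,\psi$ with compactly supported derivatives such that
$$\|\varphi'\|=1,\qquad\var_\mu\varphi\ge C_\infty(\mu)/2,\qquad0\le\psi\le1,\qquad\textstyle\int\psi\,d\mu\le\eta,$$
and $\psi=1$ on the support of $\varphi$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Choose $s<t$ such that the truncations to $(\alpha,s)$ and $(t,\beta)$ have constants at most $\delta'=\min(\delta,\delta^2/8)$. Let $s'<s$ and $t'>t$ be their medians. For large $m$, each cell lies in $(\alpha,s)$, in $(t,\beta)$ or in $[s',t']$. Its constant is at most $\delta$, by monotonicity in the first two cases and by \eqref{eq:perturb} in the third, where its length is $O(1/m)$. Summing over the cells gives the first inequality.

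Let $\kappa=\kappa_\mu\one_{[s',t']^2}$. By \eqref{eq:hoeff}, the expectation in the statement equals $\var_\mu\tilde g$, where $\tilde g$ is continuous, equals $g$ on $[s',t']$, and is constant on each side. On each of the two tails, $g-\tilde g$ vanishes on half of the mass, so its second moment for the truncated law is at most twice its variance. Hence $\|g-\tilde g\|^2\le2\delta'\|g'\|^2$. Both $g$ and $\tilde g$ have standard deviation at most $\|g'\|$, so their variances differ by at most $2\sqrt{2\delta'}\|g'\|^2\le\delta\|g'\|^2$. The regular case follows from \eqref{eq:hoeff} and \eqref{eq:perturb}.

(ii) Say that $C_\infty(\mu)$ is attained at $\beta$, and choose $t$ with $\mu((t,\beta))\le\eta/2$. For the truncation $\mu_t$ to $(t,\beta)$, some $g$ satisfies $\var_{\mu_t}g>\frac12C_\infty(\mu)\int g'^2d\mu_t$. By density and the Poincar\'e inequality for $\mu_t$, we may assume that $g'$ is continuous with compact support in $(t,\beta)$. Let $\varphi$ be the primitive of $g'$ which vanishes on $(\alpha,t]$, and normalize it. The bound follows from $\var_\mu\varphi\ge\mu((t,\beta))\var_{\mu_t}\varphi$. Take for $\psi$ a smoothed version of $\one_{[t,\beta)}$.
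\end{proof}

\begin{rem}
The lemma recovers a classical fact: $C_\infty(\mu)=0$ if and only if the injection $H^1(\mu)\subset L^2(\mu)$ is compact, that is, the spectrum is discrete. In case (i) the injection is a norm limit of finite rank maps. In case (ii) the functions $\varphi$ are bounded in $H^1(\mu)$ and, as $\eta\to0$, tend to zero in probability while their $L^2$ norms stay bounded below.
\end{rem}

\subsection{More tools}
\paragraph{The Lov\'asz extension \cite{Lovasz}.} For $z\in[0,1]^d$ let
$$\Psi(z)=\sum_{S\ne\emptyset}D_S\min_{i\in S}z_i,\qquad K_u(z)=\{i:z_i>u\}.$$
The function $\Psi$ is concave, and
\begin{equation}\label{eq:lovasz}
\int_0^1L(K_u(z))\,du=D-\Psi(z),\qquad\int_0^1|K_u(z)|\,du=\sum_iz_i .
\end{equation}

\paragraph{Hypercontractivity.} Let $h$ be a function on $\{1,\dots,m\}^d$ with the uniform law, $m\ge2$, and let $\delta\in(0,1)$. Its Hoeffding components satisfy
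\begin{equation}\label{eq:hyper}
\sum_S(1-\delta)^{|S|}\|h_S\|_2^2\le\|h\|_{2/p}^2\qquad\text{for }p=1+\frac{\delta}{2+\log m}.
\end{equation}
Indeed, the General Hypercontractivity Theorem of \cite[Chapter 10]{OD} gives this inequality for $1<p<2$ whenever $1-\delta\le\frac{2-p}{p}m^{1-p}$, and the right-hand side is at least $1-(p-1)(2+\log m)$.

\paragraph{Frozen designs.} Suppose that linear observations of a Gaussian object are chosen one after the other, each as a function of the previous results. The conditional laws and the likelihood are then given by the same formulas as if the realized design had been fixed in advance. This follows by induction on the number of observations; see \cite[Chapter 6]{TWW}.

\section{A screening method with dimension-free cost}\label{sec:upper}

In this section $C_\infty$ vanishes on $\mathcal M$. We maximize $\Psi$ over
$$\mathcal Z=\Big\{z\in[0,1]^d:\ \sum_iz_i\le k\Big\}.$$
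The usual formula for a supergradient of $\Psi$ involves the Sobol indices of $d$ nested groups. We show that two runs are enough to estimate all its coordinates at once, with a small bias and with a noise proportional to $\nu_i$ in coordinate $i$. The total noise is then of order $\En$, whatever $d$ is.

\subsection{A supergradient from two runs}
Fix $\delta\in(0,1)$. Let $m\ge2$, $\Pi_i$ and $\kappa_i$ be given by Lemma~\ref{lem:tail}(i) for the laws $\mu_i$. Let $B\ge1$ bound all the $|\kappa_i|$, and let $p$ be as in \eqref{eq:hyper}. The numbers $m,B,p$ depend only on $\delta$ and $\mathcal M$. Given $z\in[0,1]^d$, we build a random vector $Z$ as follows.

\begin{enumerate}
\item Draw $u$ uniformly in $[-1,1]$ and independent standard exponential variables $\xi_1,\dots,\xi_d$. Set $\tau_j=z_j-\delta\xi_j$.
\item Form a set $U$ by keeping each element of $\{j:\tau_j>u\}$ independently with probability $1-\delta$.
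\item Draw $X$ from the input law. Independently for each $j$, draw $Y_j$ from $\mu_j$ truncated to the cell of $X_j$ if $j\in U$, and from $\mu_j$ otherwise.
\item Make runs at $X$ and $Y$. With $\mathcal A_i=\{\tau_i\le u<z_i\}$, set
$$Z_i=\frac2\delta\,\one_{\mathcal A_i}\,\kappa_i(X_i,Y_i)\,\partial_if(X)\,\partial_if(Y),\qquad i=1,\dots,d.$$
\end{enumerate}

Step 1 is a randomized smoothing, as in \cite{DBW}. Here it lets a single level $u$ serve all coordinates. The thinning and the cells in Steps 2 and 3 give $Z$ a moment of order $p>1$, although $\nabla f$ is only square integrable.

\begin{lem}\label{lem:two}
For all $z,z'\in[0,1]^d$,
\begin{equation}\label{eq:super}
\Psi(z')-\Psi(z)\le\langle\E Z,z'-z\rangle+6\delta\,\En .
\end{equation}
Moreover, for every $i$,
\begin{equation}\label{eq:moments}
\E|Z_i|^p\le(2/\delta)^{p-1}B^p\nu_i^p,\qquad\E Z_i^2\le(2/\delta)B^2\|\partial_if\|_4^4 .
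\end{equation}
\end{lem}

\begin{proof}
For fixed $u$, the quantity $\delta^{-1}\PP(\tau_i\le u<z_i)$ is the density of $\tau_i$ at $u$. Hence $\frac2\delta\PP(\mathcal A_i)\le1$, and for $S\ni i$,
\begin{equation}\label{eq:prob}
\frac2\delta\,\PP\big(\mathcal A_i,\ S\setminus\{i\}\subseteq U\big)=(1-\delta)^{|S|-1}\,\PP\Big(\tau_i=\min_{j\in S}\tau_j\ge-1\Big).
\end{equation}

\emph{Moments.} Let $\Pi=\Pi_1\cdots\Pi_d$ and condition on $(u,\xi)$. Then $X$ and $Y$ both have the input law, and the Cauchy--Schwarz inequality gives the second bound in \eqref{eq:moments}. The pairs $(X_j,Y_j)$ are independent. If $E_j$ denotes integration in $x_j$, the transition operator from $X_j$ to $Y_j$ is $(1-\delta)\Pi_j+\delta E_j$ when $\tau_j>u$, and $E_j$ otherwise. For $h=|\partial_if|^p$, inequality \eqref{eq:hyper} yields
$$\E[h(X)h(Y)\mid u,\xi]=\sum_{S\subseteq\{j:\tau_j>u\}}(1-\delta)^{|S|}\|(\Pi h)_S\|_2^2\le\|\Pi h\|_{2/p}^2\le\|h\|_{2/p}^2=\nu_i^p .$$
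This gives the first bound.

\emph{Expectation.} Let $\bar D_S=\var(\Pi f_S)\le D_S$. These are the partial variances of $\Pi f$. As the $\Pi_i$ are commuting orthogonal projections,
\begin{equation}\label{eq:cells}
\sum_S(D_S-\bar D_S)=\|f-\Pi f\|_2^2\le\sum_i\|f-\Pi_if\|_2^2\le\delta\,\En .
\end{equation}
Condition on $(u,\xi,U)$ and assume that $\mathcal A_i$ holds, so that $i\notin U$. Let $\mathcal C$ be the list of the cells of $X_j$, $j\in U$. Given $\mathcal C$, the points $X$ and $Y$ are independent and have the same law. Set $g_{\mathcal C}(t)=\E[f(X)\mid\mathcal C,X_i=t]$. By Fubini's theorem $g_{\mathcal C}'(t)=\E[\partial_if(X)\mid\mathcal C,X_i=t]$, so $\E\|g_{\mathcal C}'\|^2\le\nu_i$, and
$$\E[\kappa_i(X_i,Y_i)\partial_if(X)\partial_if(Y)\mid\mathcal C]=\E[\kappa_i(X_i,Y_i)g_{\mathcal C}'(X_i)g_{\mathcal C}'(Y_i)\mid\mathcal C].$$
By Lemma~\ref{lem:tail}(i), this is within $2\delta\|g_{\mathcal C}'\|^2$ of $\var_{\mu_i}(\Pi_ig_{\mathcal C})$. Since $\Pi_ig_{\mathcal C}(X_i)=\E[\Pi f(X)\mid X_{U\cup\{i\}}]$, the average of the latter variance over $\mathcal C$ is $\sum_{i\in S\subseteq U\cup\{i\}}\bar D_S$. With \eqref{eq:prob}, we obtain $|\E Z_i-\tilde s_i|\le2\delta\nu_i$, where
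$$\tilde s_i=\sum_{S\ni i}\bar D_S(1-\delta)^{|S|-1}\PP\big(\tau_i=\min_S\tau\ge-1\big)\ \le\ s_i:=\sum_{S\ni i}D_S\,\PP\big(\tau_i=\min_S\tau\big).$$
We have $\PP(\min_S\tau<-1)\le|S|e^{-1/\delta}\le\delta|S|$ and $1-(1-\delta)^{|S|-1}\le\delta|S|$. So \eqref{eq:meandim} and \eqref{eq:cells} give $\sum_i(s_i-\tilde s_i)\le3\delta\En$, and therefore
\begin{equation}\label{eq:bias}
\sum_i|\E Z_i-s_i|\le5\delta\,\En .
\end{equation}

\emph{Conclusion.} Let $i(S)$ be the almost surely unique minimizer of $\tau$ on $S$. Then $\langle s,z'\rangle=\sum_{S\neq\emptyset}D_S\,\E z'_{i(S)}\ge\Psi(z')$. On the other hand,
$$z_{i(S)}=\min_S\tau+\delta\xi_{i(S)}\le\min_Sz+\delta\sum_{j\in S}\xi_j,$$
so $\langle s,z\rangle\le\Psi(z)+\delta\En$ by \eqref{eq:meandim}. Together with \eqref{eq:bias}, this proves \eqref{eq:super}.
\end{proof}

\subsection{The algorithm and its cost}
The $\nu_i$ are unknown and may have very different sizes, so we use the coordinatewise step sizes of \cite{DHS,MS}. Start from $z_1=0$. For $t=1,\dots,T$, build $Z_t$ at the point $z_t$ with fresh randomness, and set
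$$h_{t,i}=\Big(\sum_{l\le t}Z_{l,i}^2\Big)^{1/2},\qquad
z_{t+1}\in\operatorname*{argmax}_{z\in\mathcal Z}\Big\{\langle Z_t,z\rangle-\frac12\sum_ih_{t,i}(z_i-z_{t,i})^2\Big\}.$$
The output is $\bar z=\frac1T\sum_{t\le T}z_t$, with its level sets $K_u=K_u(\bar z)$. This takes $2T$ runs. Each update is a separable quadratic program with one coupling constraint.

\begin{thm}\label{thm:upper}
Assume that $C_\infty$ vanishes on $\mathcal M$. Let $\eps\in(0,1)$ and $\delta=\eps/7$. There is $T$, depending only on $\eps$ and $\mathcal M$, such that for all $d$, $k$ and $f$,
\begin{equation}\label{eq:upper}
\int_0^1|K_u|\,du\le k,\qquad\E\int_0^1L(K_u)\,du\le L_k^*+\eps\,\En .
\end{equation}
Consequently, for every $a>1$,
\begin{equation}\label{eq:round}
|K_{1/a}|\le ak,\qquad\E L(K_{1/a})\le\frac a{a-1}\,(L_k^*+\eps\,\En).
\end{equation}
Furthermore, with $C$ depending only on $\mathcal M$:
\begin{itemize}
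\item If all the laws are regular, one can take $T\le\exp\big(C\eps^{-1}\log^2(2/\eps)\big)$.
\item If all the kernels $\kappa_\mu$ are bounded, $T=\lceil C\chi^2\eps^{-3}\rceil$ is enough for every model such that $\sum_i\|\partial_if\|_4^2\le\chi\,\En$.
\end{itemize}
\end{thm}

\begin{proof}
Let $z^*\in\mathcal Z$ be the indicator of an optimal set, so that $D-\Psi(z^*)=L_k^*$. Write $\|v\|_t^2=\sum_ih_{t,i}v_i^2$. The first order condition at $z_{t+1}$ gives
$$2\langle Z_t,z^*-z_{t+1}\rangle\le\|z^*-z_t\|_t^2-\|z^*-z_{t+1}\|_t^2-\|z_{t+1}-z_t\|_t^2 .$$
Also $2\langle Z_t,z_{t+1}-z_t\rangle\le\|z_{t+1}-z_t\|_t^2+\sum_iZ_{t,i}^2/h_{t,i}$, with $0/0=0$. We add these inequalities and sum over $t$. Since $h_{t,i}$ is non-decreasing in $t$, $|z^*_i-z_{t,i}|\le1$ and $Z_{t,i}^2/h_{t,i}\le2(h_{t,i}-h_{t-1,i})$, we get
$$\sum_{t\le T}\langle Z_t,z^*-z_t\rangle\le\frac32\sum_ih_{T,i}.$$
As $p\le2$, Jensen's inequality and \eqref{eq:moments} give
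$$\E h_{T,i}\le\Big(\sum_{t\le T}\E|Z_{t,i}|^p\Big)^{1/p}\le T^{1/p}(2/\delta)^{1-1/p}B\nu_i .$$
Apply \eqref{eq:super} conditionally on the past, and use the concavity of $\Psi$:
\begin{equation}\label{eq:rate}
\Psi(z^*)-\E\Psi(\bar z)\le6\delta\,\En+\frac32B\Big(\frac2{\delta T}\Big)^{1-1/p}\En .
\end{equation}
This is at most $\eps\En$ for $T=\lceil\frac2\delta(\frac{3B}{2\delta})^{p/(p-1)}\rceil$, and \eqref{eq:upper} follows from \eqref{eq:lovasz}. Since $|K_u|$ is non-increasing and $L(K_u)$ is non-decreasing in $u$, \eqref{eq:upper} implies \eqref{eq:round}.

For regular laws, $B=O(1)$ and $p/(p-1)=O(\delta^{-1}\log(1/\delta))$, which gives the first item. For the second, take $\kappa_i=\kappa_{\mu_i}$ and use the second bound in \eqref{eq:moments}. The last term of \eqref{eq:rate} becomes $\frac32B(2/(\delta T))^{1/2}\chi\En$.
\end{proof}

If $1/a+1/b\le1$, then $a>1$ and $a/(a-1)\le b$. Theorem~\ref{thm:upper}, applied with $\eps/b$, thus proves the sufficiency in Theorem~\ref{thm:main}. The guarantee on average stated in the introduction is obtained by returning $K_u$ with $u$ uniform in $[0,1]$.

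\section{Lower bounds}\label{sec:lower}

In this section all inputs have the same law $\mu\in\mathcal M$, and $\phi$ is a fixed $C^1$ function with compactly supported derivative, mean $0$ and variance $1$. In each proof we draw $f$ at random and show that the accuracy inequality fails on average.

\subsection{The roles of the tails, of the accuracy and of the gradient}
Consider $N$ blocks of $q=\lceil8a\rceil$ inputs, and a hidden set $J$ made of one uniformly chosen input in each block, independently. Suppose that a procedure learns $J$ only by inspecting at most $N/2$ blocks, chosen sequentially, and that $|\hK|\le2aN$. In the other blocks the element of $J$ is still uniform, so
\begin{equation}\label{eq:blocks}
\E|J\setminus\hK|\ge N/2-2aN/q\ge N/4 .
\end{equation}

\begin{prop}\label{prop:tail}
If $C_\infty(\mu)>0$, then $\sup_dn_{a,b}(\eps,d)=\infty$ for all $a,b\ge1$ and all $\eps<C_\infty(\mu)/8$.
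\end{prop}

\begin{proof}
Fix $n$, and take $\varphi,\psi$ from Lemma~\ref{lem:tail}(ii) with $\eta=1/(8nq)$. Let $N=k$, $d=qk$ and $k\to\infty$. Choose a $C^1$ function $\Theta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and set
$$f(x)=\Theta\Big(\frac1{2\eta d}\sum_{i=1}^d\psi(x_i)\Big)f_0(x),\qquad f_0(x)=\frac1{\sqrt k}\sum_{i\in J}\varphi(x_i).$$
By Hoeffding's inequality, $\sum_i\psi(X_i)<2\eta d$ outside an event of probability at most $e^{-2\eta^2d}$. The functions $f,f_0$ and their gradients are bounded by a polynomial in $d$, so $f-f_0$ and its gradient tend to zero in $L^2$. Hence, uniformly in $J$ and $K$,
$$\En(f)\to1,\qquad L_k^*\to0,\qquad L(K)\ge\frac{C_\infty(\mu)}2\cdot\frac{|J\setminus K|}k-o(1).$$
Let $I(x)=\{i:\psi(x_i)=1\}$. A run at $x$ returns zero if $|I(x)|>4\eta d$, and otherwise depends on $J$ only through $J\cap I(x)$. So $n$ runs can be answered by inspecting at most $4n\eta d=k/2$ blocks. By \eqref{eq:blocks}, $\E L(\hK)\ge C_\infty(\mu)/8-o(1)$.
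\end{proof}

The next result shows that the first bound on $T$ in Theorem~\ref{thm:upper} is optimal up to the logarithms in the exponent. It uses a smooth version of the classical address function.

\begin{prop}\label{prop:eps}
There is $c=c(\mu)>0$ such that $\sup_dn_{a,b}(\eps,d)\ge e^{c/\eps}$ for all $a,b\ge1$ and all small $\eps$.
\end{prop}

\begin{proof}
Let $\omega_0,\omega_1$ be $C^1$ functions of unit norm with disjoint compact supports. Take $l$ inputs $y_1,\dots,y_l$, and $N=2^l$ blocks of further inputs, indexed by $s\in\{0,1\}^l$. With $J_s$ the hidden element of block $s$, set
$$f=2^{-l/2}\sum_s\phi(x_{J_s})\prod_{j=1}^l\omega_{s_j}(y_j),\qquad k=l+2^l\le2N .$$
Then $L_k^*=0$ and $\En(f)\le Cl$. Adding the inputs $y_j$ to $K$ shows that $L(K)\ge|J\setminus K|/N$. A run involves at most one block. If $n\le2^{l-1}$, then \eqref{eq:blocks} gives $\E L(\hK)\ge1/4$, which contradicts accuracy when $Cl\eps<1/4$.
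\end{proof}

Finally we check that the gradient is needed. Bounds of this type are familiar in adaptive compressed sensing \cite{ACD,PW}.

\begin{prop}\label{prop:values}
For all $a,b\ge1$ there are $\eps,c>0$ such that, for $d=qk$ and $k$ large, an $(a,b,\eps)$-accurate procedure which only observes values of $f$ makes at least $ck$ evaluations.
\end{prop}

\begin{proof}
Let $N=k$, $\gamma=1/(200bq)$ and $f=k^{-1/2}\sum_iw_i\phi(x_i)$. Given $J$, the $w_i$ are independent centered Gaussians, of variance $1$ on $J$ and $\gamma$ elsewhere. Then $b\,\E L_k^*\le1/200$ and $\E\En(f)\le2\|\phi'\|^2$.

Each value of $f$ is a linear form in $w$, and we may assume that these forms are orthonormal. Given $J$, the covariance of the frozen design lies between $\gamma I$ and $I$. So the likelihood is at most $\gamma^{-n/2}$ times the standard Gaussian density. If the answers were standard Gaussian and independent of $J$, Hoeffding's inequality would give $|J\cap\hK|>k/2$ with probability at most $e^{-k/4}$. For $n\le k/(4\log(1/\gamma))$, the true probability is thus at most $e^{-k/8}$.

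With probability tending to one, at most $k/4$ of the $w_i$, $i\in J$, satisfy $|w_i|<1/4$. Hence $\E L(\hK)\ge1/64-o(1)$, which contradicts accuracy for small $\eps$.
\end{proof}

\subsection{The threshold $1/a+1/b=1$}
Together with Proposition~\ref{prop:tail}, the following result completes the proof of Theorem~\ref{thm:main}.

\begin{thm}\label{thm:threshold}
Let $\mu\in\mathcal M$ and $1/a+1/b>1$. There are $\eps,c>0$ such that, for all large $d$,
$$n_{a,b}(\eps,d)\ge c\,\frac{\log d}{\log\log d}.$$
\end{thm}

The model will have two hidden communities of inputs, which interact mostly among themselves, but whose members have the same expected indices. Choose $1-1/b<\theta<\theta'<1/a$. Then choose an integer $r\ge2$ and $\gamma>0$ such that
\begin{equation}\label{eq:gap}
\ell_*:=1-(a\theta')^r-\gamma>b\,(1-\theta+\gamma).
\end{equation}
Let $\sigma_1,\dots,\sigma_d$ be independent Bernoulli variables of mean $\theta$, and $J=\{i:\sigma_i=1\}$. For $|S|=r$ set
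$$v_S=\gamma+\theta^{1-r}\one_{S\subseteq J}+(1-\theta)^{1-r}\one_{S\cap J=\emptyset}.$$
The weights are chosen so that
\begin{equation}\label{eq:balance}
\E[v_S\mid\sigma_i]=1+\gamma\qquad\text{for all $S$ and $i$}.
\end{equation}
Given $J$, let $w_S\sim\mathcal N(0,v_S)$ be independent. With $y^S=\prod_{i\in S}y_i$ and $R=\sup|\phi|$, define
$$g(y)=\binom dr^{-1/2}\sum_{|S|=r}w_S\,y^S,\qquad y\in[-R,R]^d .$$

Exact gradients of $g$ at sparse points would reveal individual coefficients, and hence $J$. We prevent this by adding a function with negligible variance and bounded energy, which has the same effect as observation noise. A \emph{noisy run} at $y$ returns
$$g(y)\qquad\text{and}\qquad\sqrt d\,\nabla g(y)+n^{-3/2}\xi,$$
where $\xi$ is a fresh standard Gaussian vector in $\R^d$.

\begin{lem}\label{lem:mask}
Let $n\ge2$. There is a centered stationary Gaussian field $W$ on $\R^d$, independent of $(J,g)$, with $C^1$ paths, $\E W(y)^2\le1/d$ and $\E|\nabla W(y)|^2=1$, which has the following property. For every procedure making $n$ exact runs of $g+W$ in $[-R,R]^d$, there is a procedure making $n$ noisy runs in $[-R,R]^d$ such that the two laws of $(J,\hK)$ are within $1/n$ in total variation.
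\end{lem}

\begin{lem}\label{lem:info}
There is $c>0$ such that the following holds for $n=\lfloor c\log d/\log\log d\rfloor$ and any fixed $c_0>0$. Let $\mathcal B$ be a set of pairs with $\PP((J,K)\in\mathcal B)\le e^{-c_0d}$ for every deterministic $K$. Then $\PP((J,\hK)\in\mathcal B)\to0$ as $d\to\infty$, uniformly over procedures making $n$ noisy runs in $[-R,R]^d$.
\end{lem}

Both lemmas are proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Take $n$ as in Lemma~\ref{lem:info}, $k=\lfloor\theta'd\rfloor$, and
$$f(x)=(g+W)(\phi(x_1),\dots,\phi(x_d)).$$
This is almost surely a model, and $\E\En(f)=(r(1+\gamma)+1)\|\phi'\|^2$ does not depend on $d$. A run of $f$ can be computed from a run of $g+W$.

Let $\bar L(K)=\binom dr^{-1}\sum_{S\not\subseteq K}v_S$, which is bounded by a constant. Without $W$, the partial variances would be $D_S=w_S^2/\binom dr$. Since $\binom dr/d\to\infty$, Bernstein's inequality and a union bound over the $2^d$ sets $K$ would give
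$$\E\sup_K|L(K)-\bar L(K)|\to0 .$$
This remains true with $W$, because $\sqrt{L(K)}$ is a seminorm in $f$ dominated by the $L^2$ norm, and $\E W^2\le1/d$.

With probability tending to one, $|J|\le k$. Hence
$$\E L_k^*\le\E\bar L(J)+o(1)\le1-\theta+\gamma+o(1).$$
For a deterministic $K$ with $|K|\le ak$, we have $\E\bar L(K)\ge1-(a\theta')^r$. Changing one $\sigma_i$ changes $\bar L(K)$ by $O(1/d)$. By McDiarmid's inequality, the set
$$\mathcal B=\{(J,K):|K|\le ak,\ \bar L(K)<\ell_*\}$$
satisfies the assumption of Lemma~\ref{lem:info}. The two lemmas show that every procedure with $n$ runs and $|\hK|\le ak$ has $\PP((J,\hK)\in\mathcal B)\to0$, and so $\E L(\hK)\ge\ell_*-o(1)$. By \eqref{eq:gap}, it is not accurate if $\eps$ is small enough.
\end{proof}

\section{Applications}\label{sec:appl}

The criterion is easy to check. Regular laws have $C_\infty=0$ by \eqref{eq:perturb}. The Poincar\'e constant of a log-concave law on the line lies between its variance and twelve times its variance \cite{Bobkov}. For such a law, $C_\infty=0$ therefore holds exactly when the variances of the tail truncations tend to zero. This gives Table~\ref{tab:laws}. For the triangular law on $[-1,1]$, a direct computation shows that $\kappa_\mu\le1/2$.

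\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|c|l|}
\hline
\textbf{Input law}&$C_\infty$&\textbf{Cost when $1/a+1/b\le1$}\\ \hline
Uniform, and other regular laws&$0$&bounded in $d,k$; $O(\chi^2\eps^{-3})$\\
Triangular&$0$&bounded in $d,k$; $O(\chi^2\eps^{-3})$\\
Normal, on $\R$ or on a half-line&$0$&bounded in $d,k$\\
Exponential, double exponential&$>0$&unbounded\\
Logistic, Gumbel&$>0$&unbounded\\ \hline
\end{tabular}
\caption{Number of runs needed for screening, for small $\eps$. The parameter $\chi$ is defined in Theorem~\ref{thm:upper}.}\label{tab:laws}
\end{table}

All the laws of the two hydraulic studies in \cite{RBI} belong to the first three rows. For the flowrate of the simplified flood model, this is due to the truncation of its Gumbel law. The untruncated law also has a finite Poincar\'e constant, so \eqref{eq:dgsm} holds for both, but only the truncated one allows near-optimal screening at a bounded cost.

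The scale $\En$ can be estimated from an ordinary sample of gradients. In the Mascaret study of \cite{RBI}, the normalized bounds of the five potentially active inputs add up to $1.19$ and the others are reported to be close to zero, so $\eps\En$ is about $1.2\,\eps D$.

\begin{rem}
These are worst-case guarantees, aimed at large $d$ and $k$. We have not optimized the constants, and we claim no numerical gain for models with a few dozen inputs. When $1/a+1/b>1$, Theorem~\ref{thm:threshold} shows that the cost is unbounded but does not determine its growth.
\end{rem}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Set $M=n^3$ and $\tau=(Md)^{-1/2}$. In this proof $d$ and $n$ are fixed.

\emph{Step 1: a field with finite range.} Let $V$ be the centered stationary Gaussian field whose covariance is proportional to the Wendland function $(1-|u|)_+^{l+1}(1+(l+1)|u|)$, with $l=\lfloor d/2\rfloor+2$. We normalize it so that $\nabla V(0)\sim\mathcal N(0,I)$. This covariance vanishes for $|u|\ge1$. It has Lipschitz second derivatives, so $V$ has $C^1$ paths. The Cameron--Martin space $\mathsf H$ of $V$ is the Sobolev space $H^{(d+3)/2}(\R^d)$, with an equivalent norm \cite[Theorem 10.35]{Wendland}. It embeds in $C^1$.

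Let $B_\varrho$ be the open ball of radius $\varrho\le1$ about $0$, and let $\omega\in C_c^\infty$ be equal to $1$ on $B_1$. Define the seminorm
$$N_\varrho(h)=\inf\{\|\tilde h\|_{\mathsf H}:\tilde h=h\text{ on }B_\varrho\}\le\|h\|_{\mathsf H}.$$
We claim that
\begin{equation}\label{eq:germ}
h\in\mathsf H,\quad h(0)=0,\quad\nabla h(0)=0\quad\Longrightarrow\quad\lim_{\varrho\to0}N_\varrho(h)=0 .
\end{equation}
The functions of $C_c^\infty$ satisfying these conditions are dense among those of $\mathsf H$, so we may assume that $h$ is smooth. Then $h\,\omega(\cdot/\varrho)=\varrho^2h_\varrho(\cdot/\varrho)$, where $h_\varrho=\varrho^{-2}h(\varrho\,\cdot)\,\omega$ is bounded in $\mathsf H$. By scaling, the norm of $h\,\omega(\cdot/\varrho)$ is $O(\varrho^{2+d/2-(d+3)/2})=O(\varrho^{1/2})$, which proves the claim.

\emph{Step 2: one noisy run simulates a small ball.} Write $V=V^\circ+\xi\cdot e$, where $\xi=\nabla V(0)$ and $e_i(u)=\E[V(u)\xi_i]$. The function $e_i$ belongs to $\mathsf H$ and has the same value and gradient at $0$ as $u\mapsto u_i$. The field $V^\circ$ is independent of $\xi$, and its Cameron--Martin space is $\{h\in\mathsf H:\nabla h(0)=0\}$. A shift by such an $h$ changes its law by at most $\|h\|_{\mathsf H}$ in total variation.

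For $y\in[-R,R]^d$ and $\ell>0$, compare the two random functions of $u\in B_\varrho$
\begin{equation}\label{eq:patch}
g(y+\ell u)+\tau\ell V(u),\qquad g(y)+\ell\,(\nabla g(y)+\tau\xi)\cdot u+\tau\ell V^\circ(u).
\end{equation}
The second one can be generated from one noisy run at $y$. Their difference, divided by $\tau\ell$, is $\xi\cdot(e(u)-u)+R_{y,\ell}(u)$, where
$$R_{y,\ell}(u)=\frac{g(y+\ell u)-g(y)-\ell\,\nabla g(y)\cdot u}{\tau\ell}.$$
This difference has zero gradient at $0$. Conditioning on $\xi$, we see that for $\ell\le\ell_1$ the two laws given $g$ are at distance at most
$$\beta(g)=\min\Big(1,\ \sum_iN_\varrho(e_i-\omega u_i)+\sup_{y,\ \ell\le\ell_1}\|\omega R_{y,\ell}\|_{\mathsf H}\Big).$$
The sum tends to zero with $\varrho$, by \eqref{eq:germ}. For each polynomial $g$, the supremum is $O(\ell_1)$. By dominated convergence we can fix $\varrho$ and $\ell_1$ such that $\E\beta(g)\le1/(2n^2)$ and $\ell_1^2\,\E V(0)^2\le1$.

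\emph{Step 3: choice of a scale.} Let $\ell_{j+1}=\varrho\ell_j/3$, let $V_1,\dots,V_M$ be independent copies of $V$, and set
$$W(y)=\tau\sum_{j=1}^M\ell_jV_j(y/\ell_j).$$
This field has the required moments. Run the given procedure on $g+W$. The $M$ intervals $[\varrho\ell_j,3\ell_j)$ are disjoint, and there are at most $n^2/2$ distances between the points of the runs. So there is a deterministic $j$ such that, with probability at least $1-1/(2n)$, none of these distances lies in the $j$-th interval.

Fix this $j$, write $\ell=\ell_j$, and regard the other fields $V_{j'}$ as internal randomness of the procedure. Stop the procedure, with an empty output, as soon as it asks for a point which creates a distance in $[\varrho\ell,3\ell)$. This changes the output with probability at most $1/(2n)$.

Call a point a \emph{center} if it is at distance at least $3\ell$ from all previous centers. Any other point lies in a ball $y+\ell B_\varrho$ about a previous center $y$. At each new center $y$, disclose the whole function $g+\tau\ell V_j(\cdot/\ell)$ on $y+\ell B_\varrho$. This is enough to answer all the runs. The balls are at mutual distances at least $\ell$. By the finite range of $V$ and the frozen design principle, given $g$ and the past, the new function has the law of the first expression in \eqref{eq:patch}. Replace it each time by the second expression. We obtain a procedure with at most $n$ noisy runs, and the law of $(J,\hK)$ changes by at most $n\,\E\beta(g)\le1/(2n)$.
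\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
We show that each run multiplies the information on $J$ by at most a power of $n$. This scheme, and the truncation of the likelihood ratio, follow \cite{PW,SER}. Below, $C$ denotes constants depending only on $\theta,r,\gamma,R$, and $n\ge2$.

Write $\sqrt d\,\nabla g(y)=A(y)w$, where $A(y)_{i,S}=\big(d/\binom dr\big)^{1/2}\one_{i\in S}\,y^{S\setminus\{i\}}$. The Schur test gives $\|A(y)\|\le rR^{r-1}$. Let $V_J=\mathrm{diag}(v_S)$ and $V_0=(1+\gamma)I$.

\emph{Step 1: fixed points.} Let $y,y'\in[-R,R]^d$ and $x\in\R^d$ be deterministic, and let $\Delta=A(y)(V_J-V_0)A(y')^\top$. We claim that, for $\lambda\ge1$,
\begin{equation}\label{eq:block}
\|\Delta\|_F^2\le C\lambda\qquad\text{and}\qquad|\Delta x|^2\le C\lambda|x|^2/d
\end{equation}
with probability at least $1-4e^{-2\lambda}$. We have
$$\Delta_{ij}=d\binom dr^{-1}\sum_{S\ni i,j}(v_S-1-\gamma)\,y^{S\setminus\{i\}}(y')^{S\setminus\{j\}} .$$
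The off-diagonal entries are $O(1/d)$, so they contribute $O(1)$ to $\|\Delta\|_F^2$. By \eqref{eq:balance}, row $i$ is centered given $\sigma_i$. Changing $\sigma_l$, $l\ne i$, changes $\Delta_{ij}$ by $O(1/d)$ if $j\in\{i,l\}$, and by $O(1/d^2)$ otherwise. It thus changes $(\Delta x)_i$ by at most $C(|x_i|+|x_l|+|x|/\sqrt d)/d$. McDiarmid's inequality, applied given $\sigma_i$, yields
$$\E\exp\Big(\frac{d\,\Delta_{ii}^2}C\Big)\le2,\qquad\E\exp\Big(\frac{d\,(\Delta x)_i^2}{C(x_i^2+|x|^2/d)}\Big)\le2 .$$
If $\E e^{T_i/b_i}\le2$ for all $i$, then $\E e^{\sum T_i/\sum b_i}\le2$ by convexity. Markov's inequality now gives \eqref{eq:block}.

\emph{Step 2: procedures which ignore the values.} After conditioning on its internal randomness, such a procedure is deterministic. It observes $G_t=A(y_t)w+n^{-3/2}\xi_t$, where $y_t$ is a function of $G_1,\dots,G_{t-1}$. Let $\QQ$ be the experiment in which $w\sim\mathcal N(0,V_0)$ is independent of $J$. Let $\Lambda_t$ be the logarithm of $d\PP/d\QQ$ for $(J,G_1,\dots,G_t)$, so that $\Lambda_0=0$.

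Fix $t\le n$. Let $\Sigma_J$ and $\Sigma_0$ be the covariance matrices of $(G_1,\dots,G_t)$ for the frozen design, under $\PP(\cdot\mid J)$ and under $\QQ$. Their eigenvalues lie in $[n^{-3},Cn]$. The $d\times d$ blocks of $\Delta=\Sigma_J-\Sigma_0$ have the form studied in Step 1.

For $t=n$, the quadratic form $G^\top\Sigma_J^{-1}G$ is the sum of the squared standardized innovations, so it has the $\chi^2_{nd}$ law under $\PP$. Hence the decreasing events $\mathcal G_t=\{\sum_{l\le t}|G_l|^2\le Cn^2d\}$ satisfy $\PP(\mathcal G_n)\ge1-e^{-d}$.

Given $J$ and the past, $G_t$ has law $\mathcal N(m_J,\Gamma_J)$ under $\PP$ and $\mathcal N(m_0,\Gamma_0)$ under $\QQ$. Let the superscript $-$ denote the first $t-1$ blocks, and set $x=(\Sigma_0^{--})^{-1}G^-$. The Gaussian conditioning formulas give
$$e:=m_J-m_0=\Delta^{t-}x-\Sigma_J^{t-}(\Sigma_J^{--})^{-1}\Delta^{--}x .$$
The matrices $\Gamma_J^{-1}$ and $\Gamma_0^{-1}$ are the last diagonal blocks of $\Sigma_J^{-1}$ and $\Sigma_0^{-1}$. So the eigenvalues of $\Gamma_J$ and $\Gamma_0$ lie in $[n^{-3},Cn]$, and $H=\Gamma_J^{1/2}\Gamma_0^{-1}\Gamma_J^{1/2}$ satisfies $\|H-I\|_F\le n^C\|\Delta\|_F$.

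Let $\mathcal D$ be the event that \eqref{eq:block} fails for some block of $\Delta$ and the corresponding block of $(x,0)$. It is determined by $(J,G^-)$. Under $\QQ$, the set $J$ is independent of $(y_1,\dots,y_t,x)$, so $\QQ(\mathcal D)\le4n^2e^{-2\lambda}$. Therefore
$$\PP(\mathcal D,\ \Lambda_{t-1}\le\lambda)\le4n^2e^{-\lambda}.$$
On $\mathcal G_{t-1}\setminus\mathcal D$ we have $|x|^2\le n^Cd$, and so $|e|^2+\|H-I\|_F^2\le n^C\lambda$.

Write $G_t=m_J+\Gamma_J^{1/2}\zeta$, where $\zeta$ is standard Gaussian under $\PP$ given $J$ and the past. Then
$$\Lambda_t-\Lambda_{t-1}=\tfrac12\big(\zeta^\top(H-I)\zeta-\log\det H\big)+\zeta^\top\Gamma_J^{1/2}\Gamma_0^{-1}e+\tfrac12e^\top\Gamma_0^{-1}e .$$
The eigenvalues of $H$ lie in $[n^{-C},n^C]$, and $h-1-\log h\le(h-1)^2/h$ for $h>0$. So on $\mathcal G_{t-1}\setminus\mathcal D$ the conditional mean of this increment is at most $n^C\lambda$. By the Hanson--Wright inequality \cite{RV} and the Gaussian tail bound, the increment exceeds its mean by more than $n^C\lambda$ with probability at most $4e^{-\lambda}$. We have shown that, for a constant $C_1$ and all $\lambda\ge1$,
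$$\PP\big(\mathcal G_{t-1},\ \Lambda_{t-1}\le\lambda,\ \Lambda_t>n^{C_1}\lambda\big)\le8n^2e^{-\lambda}.$$

Apply this with $\lambda=n^{C_1(t-1)}d^{1/3}$ for $t=1,\dots,n$. With $c=1/(3C_1)$ and $d$ large, we have $n^{C_1n}\le d^{1/3}$. Hence $\PP(\Lambda_n>d^{2/3})\le e^{-d}+8n^3e^{-d^{1/3}}$. Under $\QQ$ the output is independent of $J$, so for large $d$,
\begin{equation}\label{eq:gradonly}
\PP((J,\hK)\in\mathcal B)\le\PP(\Lambda_n>d^{2/3})+e^{d^{2/3}-c_0d}\le9n^3e^{-d^{1/3}} .
\end{equation}

\emph{Step 3: the values can be guessed.} Each $g(y_t)$ is a known linear form in $w$. Choose orthonormal vectors $a_1,\dots,a_n$ sequentially, so that $a_1,\dots,a_t$ span a space containing the first $t$ of these forms. We may assume that the procedure receives $\eta_t=\langle a_t,w\rangle$ in place of $g(y_t)$. By Markov's inequality,
$$\PP(\max_t|\eta_t|>d^r)\le\PP(|w|>d^r)=O(d^{-r}).$$
Given $J$, the likelihood of $(G,\eta)$ is $p_J(G)\,p_J(\eta\mid G)$, where both factors are computed for the frozen design. For this design, the covariance of $w$ given $G$ is
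$$\Big(V_J^{-1}+n^3\sum_tA(y_t)^\top A(y_t)\Big)^{-1}\succeq n^{-C}I .$$
As the $a_t$ are orthonormal, it follows that $p_J(\eta\mid G)\le n^{Cn}$.

Let $\PP'$ be the experiment in which the procedure receives, instead of the true $\eta_t$, independent uniform variables on $[-d^r,d^r]$. Its likelihood is $p_J(G)(2d^r)^{-n}$. So $d\PP/d\PP'\le d^{Cn}$ on the event $\max_t|\eta_t|\le d^r$. Under $\PP'$ the procedure ignores the values, and \eqref{eq:gradonly} applies. Thus
$$\PP((J,\hK)\in\mathcal B)\le O(d^{-r})+9n^3d^{Cn}e^{-d^{1/3}}\longrightarrow0 .\qedhere$$
\end{proof}

\end{document}
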